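# Clustering Aggregation on Data Fragments Under Normalized and Chance-Adjusted Measures

Claude

*Autonomous unpublished manuscript*

***Abstract*—A data fragment is a maximal set of points that no input clustering divides. Wu, Hu, Maybank, Zhu, and Li proved that an optimal consensus clustering never splits a fragment under two goodness measures: pair disagreement, and mutual information normalized by cluster counts. We decide the same question for fourteen measures, for weighted nontrivial inputs and any upper bound on the number of consensus clusters. For seven of them, including the Jaccard and Fowlkes–Mallows indices and geometric normalized mutual information (NMI), no fragment is ever split. For the adjusted Rand index, arithmetic NMI, and joint-entropy NMI, no fragment is split if every input cluster contains at most two thirds of the points, and the conclusion fails without a condition on the inputs. For max-normalized NMI and three forms of adjusted mutual information, it fails even under the two-thirds condition. In the positive cases, any partition that splits a fragment can be converted, with linearly many operations, into a strictly better one that splits none. In all cases, an optimum with $k$ clusters splits at most $k-1$ fragments.**

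***Index Terms*—Adjusted Rand index, clustering aggregation, data fragment, median partition, mutual information.**

## I. Introduction

Consider a set $X$ of $N$ data points and several partitions of it. Clustering aggregation seeks a consensus partition whose total similarity to these inputs is as large as possible. The search becomes much cheaper if points that are together in every input can be handled as one object. Whether this reduction loses the optimum depends on the similarity measure.

### A. Related Work

Earlier work falls into three groups.

- **Pair disagreement.** For the number of pairs on which two partitions disagree, an optimal consensus keeps unanimous pairs together. This goes back to Régnier [2]; see also [3].
- **Search-space reduction.** Wu *et al.* [1] proved this property for pair disagreement and for mutual information divided by the sum of the logarithms of the cluster counts. They built efficient algorithms on it. Pinto da Costa and Rao [4] used the same groups of points for the partition-distance. Vega-Pons and Avesani [5] and Correa-Morris [6] studied pruning rules for families of dissimilarities on the partition lattice.
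- **Normalized objectives.** Strehl and Ghosh [7] define the consensus by mutual information divided by the geometric mean of the entropies. Fritsch and Ickstadt [8] maximize the average adjusted Rand index (ARI) [9]. Vinh *et al.* [10] survey the forms of normalized mutual information (NMI) and adjusted mutual information (AMI).

To our knowledge, the reduction has not been justified for the third group. The exchange argument of [1] does not apply to it directly. Moving a point changes the denominators, and for measures such as the ARI it changes them by a different factor for each input.

### B. Scope of the Fragment Reduction

This paper extends the proposition of [1] to a classification of fourteen measures. We claim no novelty for the two measures of [1] or for the variation of information [11], which are included for completeness. The contribution concerns the other eleven.

The idea of comparing two opposite moves comes from [1]. Convexity of mutual information is a familiar tool in quantizer design [12]. The new ingredients are inequalities that control all the varying denominators at once, and constructions in which every global optimum splits a fragment.

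Section II gives the definitions. Section III states the main theorem and reduces it to lemmas. Section IV derives an algorithm, and Section V concludes. The longer proofs are in the appendices.

## II. Data Fragments in Clustering Aggregation

### A. Definitions

An *ensemble* is a list of partitions $\pi_1,\dots,\pi_H$ of $X$ with weights $w_i>0$. Throughout, every input is *nontrivial*: it is neither $\{X\}$ nor the partition into singletons. Candidate consensus partitions may be trivial.

A *fragment* is a nonempty set $O_1\cap\dots\cap O_H$ with $O_i\in\pi_i$. The number of fragments is $Z$. A partition *splits* a fragment if the fragment meets at least two of its clusters.

For a similarity measure $s$, the score of a partition $\pi$ is
$$S(\pi)=\sum_{i=1}^H w_i\,s(\pi,\pi_i).$$
A partition is *$K$-optimal* if it maximizes $S$ among partitions with at most $K$ clusters. It is *optimal* if it is $N$-optimal.

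### B. Balanced Ensembles

An ensemble is *balanced* if no input cluster has more than $2N/3$ points. Clusters may otherwise be arbitrarily small and numerous.

We regard a partition as the cluster label of a uniformly random point. We write $h$ for entropy, $I$ for mutual information, and $\eta(p)=-p\ln p-(1-p)\ln(1-p)$.

*Lemma 1:* Each input of a balanced ensemble joins at most $5/9$ of all pairs and has entropy greater than $5/8$.

*Proof:* Let $p_j$ be the relative cluster sizes and $p$ the largest. The fraction of joined pairs is at most $\sum_jp_j^2$. If $p\le1/2$, this sum is at most $1/2$, and the entropy is at least $\ln2$. Otherwise, the sum is at most $p^2+(1-p)^2\le5/9$, and the entropy is at least $\eta(p)\ge\eta(2/3)>0.63$. ∎

## III. Main Theory and Its Proof

### A. Goodness Measures

*1) Pair-Counting Measures:* Let $M=\binom N2$. Let $P$, $Q$, and $J$ count the pairs joined by $\pi$, by an input $\sigma$, and by both. Put $q=Q/M$ and $D=P+Q-2J$. The Rand, Dice, Jaccard, Fowlkes–Mallows (FM), and adjusted Rand indices are
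$$\mathrm{Rand}=1-\frac DM,\qquad \mathrm{Dice}=1-\frac{D}{P+Q},\qquad \mathrm{Jaccard}=\frac{J}{P+Q-J},$$
$$\mathrm{FM}=\frac J{\sqrt{PQ}},\qquad \mathrm{ARI}=\frac{2(J-qP)}{P+Q-2qP}=1-\frac{D}{Q+(1-2q)P}.$$

*2) Information Measures:* Write $I=I(\pi;\sigma)$. The variation of information is $\mathrm{VI}=h(\pi)+h(\sigma)-2I$, and we use $-\mathrm{VI}$ as a similarity. Define
$$\mathrm{NMI}_{\rm card}=\frac I{\ln|\pi|+\ln|\sigma|},\qquad \mathrm{NMI}_{\rm joint}=\frac{I}{h(\pi)+h(\sigma)-I}.$$
Let $E$ be the mean of $I$ when the points of $\sigma$ are permuted uniformly at random. Six further measures are
$$\mathrm{NMI}_m=\frac Im,\qquad \mathrm{AMI}_m=\frac{I-E}{m-E},$$
where $m$ is the geometric mean (sqrt), arithmetic mean (sum), or maximum (max) of $h(\pi)$ and $h(\sigma)$.

We set $0/0=0$. If $\pi\ne\{X\}$, then $m>E$. Indeed, $I\le m$ with equality only when the partitions coincide, and a nontrivial $\sigma$ has more than one permuted image.

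The two measures of [1] are equivalent to Rand and $\mathrm{NMI}_{\rm card}$. We omit normalization by the smaller entropy, under which every refinement of the fragment partition has NMI equal to one.

### B. Main Theorem and Proofs

***Theorem:*** *For ensembles of nontrivial inputs, the following statements hold.*

1. *Under Rand, Dice, Jaccard, FM, $-\mathrm{VI}$, $\mathrm{NMI}_{\rm card}$, and $\mathrm{NMI}_{\rm sqrt}$, no $K$-optimal partition splits a fragment, for any ensemble and any $K$.*
2. *Under ARI, $\mathrm{NMI}_{\rm sum}$, and $\mathrm{NMI}_{\rm joint}$, the same is true for every balanced ensemble. For each of these measures, there is an unbalanced ensemble for which every optimal partition splits a fragment.*
3. *For each of $\mathrm{NMI}_{\max}$, $\mathrm{AMI}_{\max}$, $\mathrm{AMI}_{\rm sum}$, and $\mathrm{AMI}_{\rm sqrt}$, there is a balanced ensemble for which every optimal partition splits a fragment.*
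4. *Under all fourteen measures and for any ensemble, a $K$-optimal partition $\pi$ splits at most $|\pi|-1$ fragments.*

*The counterexamples in 2 and 3 can be taken with unit weights.*

*1) Proof of the Positive Statements:* Suppose that a fragment $F$ meets distinct clusters $A,B$ of $\pi$. The two *gatherings* are the partitions obtained by moving all of $F\cap B$ to $A$, or all of $F\cap A$ to $B$.

*Lemma 2:* One of the two gatherings has a strictly higher score than $\pi$ under Rand, Dice, Jaccard, and FM. The same holds under ARI if every input joins at most $5/9$ of all pairs.

*Proof:* See Appendix A. ∎

*Lemma 3:* One of the two gatherings has a strictly higher score than $\pi$ under $-\mathrm{VI}$, $\mathrm{NMI}_{\rm card}$, and $\mathrm{NMI}_{\rm sqrt}$. The same holds under $\mathrm{NMI}_{\rm sum}$ and $\mathrm{NMI}_{\rm joint}$ if every input has entropy at least $5/8$.

*Proof:* See Appendix B. ∎

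A gathering creates no new cluster. Lemmas 1–3 therefore give statement 1 and the first half of statement 2.

*2) Proof of the Negative Statements:*

*Lemma 4:* For each measure in statement 2, there is a weighted ensemble for which every optimal partition splits a fragment.

*Proof:* See Appendix C. ∎

*Lemma 5:* For each measure in statement 3, there is a balanced weighted ensemble for which every optimal partition splits a fragment.

*Proof:* See Appendix D. ∎

In each case, some partition strictly beats all of the finitely many partitions that split no fragment. This remains true for nearby rational weights. Scaling the weights and repeating inputs then gives unit weights.

*3) Proof of the General Bound:* We use the classical cycle argument for transportation problems.

*Lemma 6:* Join each fragment to the clusters of a $K$-optimal partition $\pi$ that it meets. Under each of the fourteen measures, this bipartite graph is a forest.

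*Proof:* Suppose it has a cycle. Going around the cycle in one direction, move one point of each fragment from the preceding cluster to the next. Call the result $\pi^+$, and define $\pi^-$ by the opposite direction.

Cluster sizes are unchanged. The contingency table of $\pi$ with an input is the average of the tables of $\pi^+$ and $\pi^-$. These two tables differ for any input that separates two consecutive fragments on the cycle.

With the marginals fixed, $J$ and $I$ are strictly convex functions of the table. Since the cycle makes $\pi$ nontrivial, each measure is then a strictly increasing convex function of $J$ or $I$. Hence $S(\pi^+)+S(\pi^-)>2S(\pi)$, a contradiction. ∎

The forest has at most $Z+|\pi|-1$ edges. Every fragment has degree at least one, and every split fragment has degree at least two. Statement 4 follows, which completes the proof of the theorem.

## IV. Fragment-Based Clustering Aggregation

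### A. Conversion to a Fragment Partition

Lemmas 2 and 3 apply to every partition, optimal or not. Under their hypotheses, the following procedure strictly improves any partition that splits a fragment, and it adds no cluster.

**Algorithm 1** Gathering the fragments

**Input:** A weighted ensemble and a partition $\pi$.
**Output:** A partition that splits no fragment.
**Steps:**

1. Compute the fragments, their nonempty intersections with the clusters, and the $H$ contingency tables in sparse form.
2. While a fragment meets two clusters, replace $\pi$ by the better of the two gatherings, updating only the counts.
3. Give each point the label of its fragment.

### B. Computational Complexity Analysis

We count arithmetic operations, comparisons, logarithms, square roots, and dictionary accesses at unit cost. Step 1 takes $O(NH)$ operations. Each gathering removes one nonempty intersection, so there are fewer than $N$ gatherings. Each changes two cluster sizes and two cells per table, and so takes $O(H)$ operations. The total is $O(NH)$.

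Under the same hypotheses, a $K$-optimal partition can be found by enumerating the partitions of the fragments. This takes $O(NH+HZ\,\mathrm{Bell}(Z))$ operations, where $\mathrm{Bell}(Z)$ is the number of partitions of $Z$ objects. If each input has at most $k$ clusters, then $Z\le k^H$. For fixed $H$ and $k$, the exact ARI consensus of a balanced ensemble is therefore computable with $O(N)$ operations.

## V. Conclusion

The fragment reduction of [1] is exact for geometric NMI and the unadjusted pair-counting indices considered here. It is also exact for the ARI, arithmetic NMI, and joint NMI when no input cluster exceeds two thirds of the data. For max-normalized NMI and the three forms of AMI, it can exclude every optimum even under that condition.

We do not claim that the constant $2/3$ is best possible. The largest admissible constant for each measure in statement 2 remains to be determined.

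## Appendix A: Proof of Lemma 2

Let $\pi^+$ move one point of $F$ from $B$ to $A$, and let $\pi^-$ move one from $A$ to $B$. It suffices to prove
$$\max\{S(\pi^+),S(\pi^-)\}>S(\pi).\tag{1}$$
Indeed, consider the score as a function of the number of points of $F\cap(A\cup B)$ assigned to $A$. By (1), no interior value is a maximizer. Thus an endpoint, which is a gathering, strictly beats $\pi$.

Put $a=|A|$ and $b=|B|$, and assume $\delta=a-b\ge0$. Fix an input, and let $O$ be its cluster containing $F$. Put
$$\alpha=|A\cap O|\ge1,\qquad \beta=|B\cap O|\ge1,\qquad e=\delta-(\alpha-\beta).$$
Then $1-b\le e\le a-1$, and
$$P^\pm=P+1\pm\delta,\qquad J^\pm=J+1\pm(\delta-e).\tag{2}$$

*1) Rand, Dice, and ARI:* Each has the form $s=1-D/R$, where $R>0$ is affine in $P$. The slope $\kappa$ of $R$ is $0$, $1$, and $1-2q$, respectively. Put $v=(1+\kappa D/R)/2$. By (2),
$$s^\pm-s=\frac{2\,[\,v\pm(v\delta-e)\,]}{R^\pm},\qquad R^\pm=R+\kappa\pm\kappa\delta>0.$$
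Consequently,
$$s^++s^--2s=\frac{4\Gamma}{R^+R^-},\qquad \Gamma=v(R+\kappa-\kappa\delta^2)+\kappa\delta e.\tag{3}$$
We show that $\Gamma>0$. Summing (3) over the inputs then gives (1). The case $\kappa=0$ is immediate.

Suppose that $0<\kappa\le1$. Then $R=Q+\kappa P\ge\kappa(P+Q)\ge\kappa D$, so $1/2\le v\le1$. Moreover,
$$P\ge\binom a2\ge\frac{\delta^2}2+\delta(b-1),\qquad Q\ge\binom{\alpha+\beta}2\ge\frac{(\alpha-\beta)^2}2\ge\frac{\delta^2}2-\delta e.$$
It follows that
$$\frac\Gamma\kappa\ge v(P+Q+1-\delta^2)+\delta e\ge v+\delta\,[\,v(b-1)+(1-v)e\,]\ge v>0.$$
The last bracket is nonnegative because $e\ge1-b$ and $0\le1-v\le v$.

Suppose that $\kappa=-k<0$. This occurs only for the ARI, where $q\le5/9$ gives $k=2q-1\le1/9$. We have
$$R=(M-Q)+k(M-P)\le qM,\qquad D\le(M-P)+(M-Q).$$
Thus $2vR=R-kD\ge2(1-q)^2M$. This gives $vR\ge16M/81$ and $v\ge(1-q)^2/q>1/3$.

If $\delta=0$, then $\Gamma=vR^+>0$. Otherwise, $1\le\delta\le N-2$ and $e\le N-2$, so $\delta e-\delta^2/3\le2(N-2)^2/3$. Hence
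$$\Gamma\ge\frac{16M}{81}-k\Big(\delta e-\frac{\delta^2-1}3\Big)\ge\frac{8N(N-1)-6(N-2)^2-3}{81}>0.$$

*2) Jaccard:* This index equals $\mathrm{Dice}/(2-\mathrm{Dice})$, a strictly increasing convex function of Dice. It therefore inherits the inequality $s^++s^->2s$.

*3) FM:* If $P=0$, both moves raise the score from zero. Otherwise, write $S=S(\pi)=W/\sqrt P$, where $W=\sum_iw_iJ_i/\sqrt{Q_i}$. Put $\Omega=\sum_iw_i/\sqrt{Q_i}$, so that $W\le\Omega P$. By (2) and concavity, $\sqrt{P^+}+\sqrt{P^-}\le2\sqrt P+1/\sqrt P$. Therefore
$$\sum_\pm\big(W^\pm-S\sqrt{P^\pm}\big)\ge2\Omega-W/P>0.$$
For one of the signs, $W^\pm>S\sqrt{P^\pm}$. This forces $P^\pm>0$ and proves (1). ∎

## Appendix B: Proof of Lemma 3

Here sizes are divided by $N$. Let $t$ be the mass of $F\cap(A\cup B)$ assigned to $A$, and let it vary over the real interval whose endpoints are the two gatherings. Each contingency table remains a probability distribution, so its entropies and mutual information are defined.

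Apart from $\mathrm{NMI}_{\rm card}$, which is treated last, the score is continuous on this interval and smooth inside it. Continuity of $\mathrm{NMI}_{\rm sqrt}$ at $h(\pi)=0$ follows from $I\le h(\pi)$.

At each interior point we find a number $\lambda$, *the same for all inputs*, such that
$$s''+\lambda s'>0.\tag{4}$$
Then $S''+\lambda S'>0$, which excludes an interior maximum and proves the lemma.

Fix an interior point and an input $\sigma$. Define the masses $a,b,\alpha,\beta$ as in Appendix A. Reversing $t$ if necessary, assume $a\ge b$. Write $h=h(\pi)$ and
$$\ell=\ln\frac ab,\qquad x=\ln\frac a\alpha,\qquad y=\ln\frac b\beta,\qquad c=\frac1a+\frac1b.$$
All these numbers are nonnegative. Differentiation gives
$$h'=-\ell,\qquad h''=-c,\qquad I'=y-x,\qquad I''=\frac{e^x-1}a+\frac{e^y-1}b.$$
For $-1/b\le\mu\le1/a$, it follows that
$$I''+\mu I'\ge x\Big(\frac1a-\mu\Big)+y\Big(\frac1b+\mu\Big)\ge0.\tag{5}$$
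If $I=0$, independence gives $\alpha/a=|O|/N<1$. In that case $x>0$, and the first inequality in (5) is strict.

*1) Variation of Information:* Take $\lambda=0$. Then $s''=2I''+c>0$.

*2) Geometric Normalization:* Take $\lambda=h'/h$. Then
$$\sqrt{h\,h(\sigma)}\,(s''+\lambda s')=I''+I\Big(\frac c{2h}+\frac{\ell^2}{4h^2}\Big)>0.$$

*3) Arithmetic Normalization:* Omit the factor two, and write $s=I/R$ with $R=h+h(\sigma)$. Put $R_0=h+5/8\le R$, and choose
$$\lambda=\frac1a-\frac{2\ell}{R_0}.$$
This number does not depend on $\sigma$. With $\mu=\lambda+2\ell/R$, we have $\lambda\le\mu\le1/a$ and
$$R\,(s''+\lambda s')=I''+\mu I'+s\,(c+\mu\ell).$$
By (5), and its strictness when $I=0$, it suffices to prove
$$\lambda\ge-1/b\qquad\text{and}\qquad c+\lambda\ell>0.\tag{6}$$

The tangent to the exponential at $\ln3.2<1.25$ gives $1+e^\ell\ge3.2\,\ell$. Since $a\le1$, we get $R_0c\ge\frac58(1+e^\ell)\ge2\ell$. This is the first inequality in (6).

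The second is equivalent to $(R_0/a)(1+\ell+e^\ell)>2\ell^2$. Since $a+b\le1$,
$$h\ge a\ln\frac1a+b\ln\frac1b\ge(a+b)\ln\frac{a+b}a+b\ell\ge b(1+\ell).$$
Thus $R_0/a\ge5/8+(1+\ell)e^{-\ell}$, and
$$8\,(R_0/a)(1+\ell+e^\ell)\ge5e^\ell+13\ell+13.$$
The right side exceeds $16\ell^2$, because $e^\ell\ge(e\ell/3)^3\ge0.72\,\ell^3$ and
$$3.6\ell^3-16\ell^2+13\ell+13=(\ell-2.5)^2(3.6\ell+2)+\tfrac12(\ell+1)>0.$$
This proves (6).

*4) Joint Normalization:* With $s$ as in the preceding case, this measure is $g(s)=s/(1-s)$. Since $g'>0$ and $g''>0$ on $[0,1/2]$, it satisfies (4) with the same $\lambda$.

*5) Cardinality Normalization:* The denominators are constant inside the interval and no larger at its endpoints. If $A\cup B\not\subseteq F$, then $I''>0$ throughout the interior for some input, and strict convexity gives the result. If $A\cup B\subseteq F$, every $I$ is a positive constant, and either gathering decreases every denominator. ∎

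## Appendix C: Proof of Lemma 4

We begin with estimates that are also used in Appendix D. Let $N\to\infty$ through even values. Let $\rho=\{B_1,\dots,B_r\}$ consist of $r\in\{1,2\}$ equal parts. A sequence of partitions is *near* $\rho$ if its members have distinct clusters $G_1,\dots,G_r$ with $|G_j\triangle B_j|=O(1)$. The points outside these large clusters are the *outliers*.

*Lemma 7:* Let $\sigma$ be near $\rho$, with outlier set $T'$.

(i) Let $\pi$ be near $\rho$, with outlier set $T$. Let $z$ count the points that lie in large clusters of both partitions, but with different indices. Then
$$Nh(\pi|\sigma)=(|T\setminus T'|+z)\ln N+O(1),$$
$$Nh(\sigma|\pi)=(|T'\setminus T|+z)\ln N+O(1).$$

(ii) If $\mathrm{VI}(\pi,\sigma)=O(\ln N/N)$, then $\pi$ is near $\rho$.

*Proof:* (i) A conditioning cluster of bounded size contributes $O(1)$. A large one with $j$ points outside the matching large cluster contributes $j\ln N+O(1)$.

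(ii) VI is a metric [11], so (i) gives $\mathrm{VI}(\pi,\rho)=O(\ln N/N)$. Put $n=N/r$, and suppose that the largest piece of $B_j$ under $\pi$ misses $t$ points of $B_j$. The contribution of $B_j$ to $Nh(\pi|\rho)$ is at least $n\ln2$ if $t\ge n/2$, and at least $t\ln(n/t)$ otherwise. Hence $t=O(1)$. If $r=2$, the two largest pieces lie in different clusters, since otherwise $h(\rho|\pi)$ would approach $\ln2$. ∎

### 1) ARI and Arithmetic NMI

Take $\rho=\{X\}$. Choose disjoint sets $\{u\}$, $F=\{f,f'\}$, and triples $Y_1,\dots,Y_7$. Put $T_i=\{u\}\cup Y_i$ for $i\le7$, and $T_8=F$. The inputs are $\pi_i=\{T_i,X\setminus T_i\}$, with unit weights. The set $F$ is a fragment.

Let $\pi$ be near $\rho$, with an outlier set $T$ of size $k$. Both measures satisfy
$$s(\pi,\pi_i)=\frac{2|T\cap T_i|}{k+|T_i|}+o(1).$$
For NMI this follows from Lemma 7(i). For the ARI it follows from $D=N|T\triangle T_i|+O(1)$ and
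$$R=q(M-P)+(P/M)(M-Q)=N(k+|T_i|)+O(1).$$

We maximize for each $k$ separately, as in F-measure maximization [13]. The limiting contribution of an outlier to $S/2$ is $7/(k+4)$ for $u$, $1/(k+2)$ for a point of $F$, $1/(k+4)$ for a point of some $Y_i$, and zero otherwise.

- For $k\le1$, the total is at most $7/5$.
- For $k\ge3$, it is at most $1+2/(k+2)\le7/5$.
- For $k=2$, it is $17/12>7/5$ for $\{u,f\}$ and $\{u,f'\}$, and at most $4/3$ for every other set.

It remains to show that optimal partitions are near $\rho$. For large $N$, an optimal $\pi$ has $S(\pi)\ge2$, so $s(\pi,\pi_i)\ge1/4$ for some $i$.

For NMI, this gives $h(\pi)\le8h(\pi_i)=O(\ln N/N)$, and Lemma 7(ii) applies with $\sigma=\rho$. For the ARI, the bounds $2(J-qP)\le2(M-Q)\le8N$ and $R\ge q(M-P)$ give $M-P=O(N)$. If the largest cluster has $g$ points, then $M-P\ge N(N-g)/2$, so $N-g=O(1)$.

Thus, for large $N$, every optimum has exactly one point of $F$ among its outliers.

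### 2) Joint NMI

Let $X=\{1,\dots,n\}^{\nu+1}$, with coordinates $x_0,\dots,x_\nu$. Put $\varepsilon=1/n$ and $L=\ln n$. We take $n$ large, and then $\nu$ sufficiently large in terms of $n$. Define
$$U=\{x_0=1\},\qquad F=\{x_0\in\{2,3\}\},\qquad V=\{x_0\ge4\}.$$
For each $1\le l\le\nu$, use two inputs:

- $\sigma_l$ consists of $V\cap\{x_l=1\}$ and its complement, with weight $L/(\varepsilon\nu)$.
- $\sigma_l'$ consists of $U$, $V\cap\{x_l\le3\}$, and the rest, with weight $3/\nu$.

Their entropies are $(1+o(1))\varepsilon L$ and $(4+o(1))\varepsilon L$. The set $F$ lies inside one fragment.

Let $\pi^*$ consist of $U$, $\{x_0=2\}$, and the rest. Its entropy is $(2+o(1))\varepsilon L$. Write mutual information as an average of relative entropies over the clusters of $\pi^*$. The two small clusters alone give $I(\pi^*;\sigma_l)\ge(2-o(1))\varepsilon^2$. Also, $I(\pi^*;\sigma_l')\ge\eta(\varepsilon)\ge\varepsilon L$. Therefore
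$$S(\pi^*)\ge\tfrac23+\tfrac35-o(1)=\tfrac{19}{15}-o(1).\tag{7}$$

Now let $\pi$ keep $F$ in one cluster. Put $h=h(\pi)$ and $\iota_l=I((\pi,x_0);x_l)$. Independence of the coordinates gives $\sum_l\iota_l\le h+L$.

*Case $h\ge\ln2$.* By the chain rule, $I(\pi;\sigma_l)\le I(x_0;\sigma_l)+\iota_l=O(\varepsilon^2)+\iota_l$. Likewise, $I(\pi;\sigma_l')\le O(\varepsilon L)+\iota_l$. Every denominator is at least $h$. For large $\nu$, this gives $S(\pi)=O(\varepsilon L)=o(1)$, uniformly in $\pi$.

*Case $h<\ln2$.* The largest cluster $G$ has mass greater than $1/2$. Let $u\varepsilon$ and $t\varepsilon$ be the masses of $U\setminus G$ and $F\setminus G$. Then $0\le u\le1$, $t\in\{0,2\}$, and
$$h\ge\eta((u+t)\varepsilon)\ge(u+t-o(1))\,\varepsilon L.$$
Let $\Xi$ equal $0$ on $G$ and $x_0$ elsewhere. Given $\Xi$, either $\pi$ is constant or $\sigma_l$ is a function of $x_l$. Hence $I(\pi;\sigma_l)\le I(\Xi;\sigma_l)+\iota_l$, and the same holds for $\sigma_l'$.

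All but at most $\sqrt\nu$ indices satisfy $\iota_l\le(L+1)/\sqrt\nu$, and the exceptional indices have total weight tending to zero. For the others, Pinsker's inequality shows that the law of $((\Xi,x_0),x_l)$ approaches the product of its two marginals. The alphabets are fixed once $n$ is fixed. We may therefore treat $x_l$ as independent of $(\Xi,x_0)$, with an error that tends to zero as $\nu\to\infty$, uniformly in $\pi$.

Mutual information is at most the average relative entropy of the conditional laws from any reference law. Use the references $(\varepsilon,1-\varepsilon)$ for $\sigma_l$ and $(\varepsilon,3\varepsilon,1-4\varepsilon)$ for $\sigma_l'$. The relative entropies are as follows.

| Value of $\Xi$ | For $\sigma_l$ | For $\sigma_l'$ |
|---|---|---|
| $1$ | $(1+o(1))\varepsilon$ | $L$ |
| $2$ or $3$ | $(1+o(1))\varepsilon$ | $O(\varepsilon)$ |
| at least $4$ | $0$ | $O(\varepsilon)$ |
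| $0$ | $O(\varepsilon^3)$ | $O(\varepsilon)$ |

The last row follows from the chi-square bound on relative entropy, since $U\cup F$ has relative mass $O(\varepsilon)$ in $G$. The two mutual informations are thus at most $(u+t+o(1))\varepsilon^2$ and $(u+o(1))\varepsilon L$. Consequently,
$$S(\pi)\le\frac{u+t}{u+t+1}+\frac{3u}{t+4}+o(1)\le\frac{1+t}{2+t}+\frac3{4+t}+o(1).$$
For both $t=0$ and $t=2$, the last expression is $5/4+o(1)$. Since $5/4<19/15$, (7) shows that $\pi$ is not optimal. ∎

## Appendix D: Proof of Lemma 5

Take $\rho=\{B_1,B_2\}$. We use the bound
$$E\le\frac{(|\pi|-1)(|\sigma|-1)}{N-1};$$
see [10]. It follows from $I\le\chi^2/N$ and the permutation mean of Pearson's statistic $\chi^2$. Each cluster other than the largest contributes at least $(\ln N)/N$ to $h(\pi)$. Hence $E=o(1)$ whenever $h(\pi)$ and $|\sigma|$ are bounded.

Let $s$ be one of the four measures, let $\sigma$ be near $\rho$, and suppose that $s(\pi,\sigma)\to1$. We have $s\le I/\sqrt{h(\pi)h(\sigma)}$, and $I$ is at most either entropy. Thus $h(\pi)$ and $I$ both tend to $\ln2$, and $E\to0$. Expanding $m-I$ gives
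$$1-s(\pi,\sigma)=\frac{1+o(1)}{\ln2}\times\begin{cases}\max\{h(\pi|\sigma),h(\sigma|\pi)\}&\text{for max},\\ \mathrm{VI}(\pi,\sigma)/2&\text{for sum and sqrt}.\end{cases}\tag{8}$$

### 1) Max Normalizations

Choose distinct points $y_1,y_2,y_3,f,f'$ in $B_1$. Put $T_i=\{y_i\}$ for $i\le3$, and $T_4=T_5=F=\{f,f'\}$. The five inputs $\{T_i,B_1\setminus T_i,B_2\}$, with unit weights, form a balanced ensemble in which $F$ is a fragment.

By comparison with $\rho$, an optimal $\pi$ has $5-S(\pi)=O(\ln N/N)$. By (8) and Lemma 7(ii), it is near $\rho$. Let $T$ be its outlier set and $k=|T|$. Lemma 7(i) gives
$$\frac{N\ln2}{\ln N}\,(5-S(\pi))=\sum_{i=1}^5\big(\max\{k,|T_i|\}-|T\cap T_i|+z_i\big)+o(1),$$
where $z_i\ge0$.

The sum is at least $7$ for $k=0$, and at least $3k\ge6$ for $k\ge2$. For $k=1$, it is at least $6$ unless $T\subset F$. The partition $\{\{f\},B_1\setminus\{f\},B_2\}$ attains $5$. Hence every optimum splits $F$ when $N$ is large.

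### 2) Arithmetic and Geometric AMI

Choose disjoint sets $U,F\subset B_1$ with $|U|=3$ and $|F|=2$. Put $Y=U\cup F$ and $\tau=0.726$. The inputs are:

- $\pi_0=\{U,B_1\setminus U,B_2\}$, with weight $w_0=2\tau/\ln N$;
- all partitions into two equal halves that keep $Y$ together, with equal weights summing to one.

This ensemble is balanced, and $F$ is a fragment.

*Contribution of the bisections.* Let $\mathbb E_0$ denote expectation over a uniform ordered bisection of $X$. Let $\mathbb E_1$ denote expectation conditional on the event $\mathcal Y$ that $Y$ is kept together. This event has probability $1/16+O(1/N)$.

For a cluster $C$ of $\pi$, let $\xi_C$ be the fraction of its points in the first half, and put $\Lambda_C=|C|(\ln2-\eta(\xi_C))$. All bisections give the same $m$ and $E$. Their total contribution to $S(\pi)$ is therefore
$$\frac{\Psi(\pi)}{N(m-E)},\qquad \Psi(\pi)=\sum_{C\in\pi}\big(\mathbb E_1\Lambda_C-\mathbb E_0\Lambda_C\big).\tag{9}$$
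The series $\ln2-\eta(\xi)=\sum_{j\ge1}(2\xi-1)^{2j}/(2j(2j-1))$ gives
$$0\le\ln2-\eta(\xi)\le(2\xi-1)^2\ln2.\tag{10}$$
Hence $\mathbb E_0\Lambda_C\le\ln2$ and $\mathbb E_1\Lambda_C=O(1)$.

At most five clusters meet $Y$. For any other cluster $C$, the probability of $\mathcal Y$ given the sides of the points of $C$ is $1/16+O(|C|/N)$. Its term in $\Psi$ is therefore $O(|C|/N)$. It follows that $\Psi(\pi)=O(1)$, uniformly in $\pi$.

*Location of the optimum.* For $\pi=\{X\}$, the contribution (9) is zero. Otherwise, $h=h(\pi)\ge1/N$, $m\ge\sqrt{h\ln2}$, and $E\le\min\{h,\ln2\}$. These bounds give $m-E\ge0.1/\sqrt N$ when $h\le1/2$ or $h\ge1$. The same holds for intermediate $h$, because there $E=o(1)$. Thus (9) is always $O(N^{-1/2})=o(w_0)$.

Comparison with $\pi_0$ now shows that an optimal $\pi$ has $s(\pi,\pi_0)\to1$. Then $h(\pi)\to\ln2$, so $m-E\to\ln2$ and (9) is $O(1/N)$. A second comparison gives $1-s(\pi,\pi_0)=O(\ln N/N)$. By (8) and Lemma 7(ii), $\pi$ is near $\rho$.

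For every $\pi$ near $\rho$ with outlier set $T$, equations (8) and (9) and Lemma 7(i) give
$$N\ln2\,(S(\pi)-w_0)=\Psi(\pi)-\tau\,(|T\triangle U|+2z)+o(1).\tag{11}$$

*Evaluation of $\Psi$.* A large cluster $C$ contributes $o(1)$. Indeed, Hoeffding's inequality gives $|\xi_C-1/2|\le N^{-1/3}$, except with probability smaller than any power of $1/N$. Given such a value of $\xi_C$, the probability of $\mathcal Y$ is $1/16+o(1)$. The claim follows from $\mathbb E_0\Lambda_C\le\ln2$ and $\Lambda_C\le N$.

For the bounded clusters, define
$$\varphi(n)=n\,\mathbb E\,\eta\big(\mathrm{Bin}(n,\tfrac12)/n\big),\qquad\varphi(0)=0.$$
Concavity of $\eta$ makes $\varphi$ superadditive, and hence nondecreasing. By (10), $(n-1)\ln2\le\varphi(n)\le n\ln2$.

Consider a bounded cluster with $y$ points of $Y$ and $j$ other points. If $j=0$ or $y=0$, its limiting contribution is $\varphi(y)$. Otherwise, discarding $y-1$ points of $Y$ and using concavity gives $\mathbb E_1[|C|\eta(\xi_C)]\ge\varphi(j+1)-o(1)$. The limiting contribution is then at most
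$$\varphi(y+j)-\varphi(j+1)\le y\ln2\le\varphi(y)+\ln2\le\varphi(y)+\tau j.$$

Put $t=|T\cap F|$. Every outlier outside $Y$ is counted in $|T\triangle U|$. By superadditivity, (11) is therefore at most
$$\varphi(3+t)-\tau t+o(1).$$
The partition obtained from $\pi_0$ by moving one point of $F$ into the cluster $U$ attains $\varphi(4)-\tau+o(1)$. Direct evaluation gives
$$\varphi(3)=\tfrac94\ln3-\tfrac32\ln2,\qquad \varphi(4)=\tfrac{11}2\ln2-\tfrac32\ln3,$$
$$\varphi(5)=\tfrac{75}{16}\ln5-\tfrac{15}4\ln2-\tfrac{15}8\ln3.$$
Thus
$$\varphi(4)-\varphi(3)>0.732>\tau>0.721>\varphi(5)-\varphi(4).$$
For large $N$, neither $t=0$ nor $t=2$ is optimal, so every optimum splits $F$. ∎
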